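# On the best order of path-following under uniform strong regularity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cibulka, Preininger and Roubal proved that a modified Euler scheme for a strongly regular differential generalized equation has grid error $O(h^2)$ if the solution has a Lipschitz derivative. We ask which order survives, with constants independent of the dimension, for box constraints and Lipschitz solutions. Suppose that the data have Lipschitz derivatives, that the Jacobian of the variational inequality has Euclidean operator norm at most one, and that $\kappa>1$ is the constant of uniform strong regularity. Put $s(\kappa):=1+\pi^{-1}\arcsin(1/\kappa)$. We construct linear complementarity systems on which every method that accesses the variational inequality only by solving it at $N$ states has worst-case error at least $cN^{-s(\kappa)}$, or $cN^{-s(\kappa)-1/2}$ if it is randomized. Conversely, without any monotonicity, the modified Euler scheme has every order below $s(\kappa+1)$, and a randomized variant gains $1/2$. The best orders of such methods are therefore $1+1/(\pi\kappa)+O(\kappa^{-2})$ and $3/2+1/(\pi\kappa)+O(\kappa^{-2})$. Under strong monotonicity with modulus $1/\kappa$, the suprema of the orders are exactly $s(\kappa)$ and $s(\kappa)+1/2$.

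## 1. Introduction

This paper studies how far the error estimates of Cibulka, Preininger and Roubal [1] can be improved for the *differential generalized equation (DGE)*

$$
\begin{cases}\dot x(t)=g(x(t),u(t)),\\ 0\in f(x(t),u(t))+F(u(t)),\qquad t\in[0,T],\\ x(0)=x_I.\end{cases}\tag{1}
$$

Here $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$, and $F$ is the normal cone mapping of a box $\prod_j[a_j,b_j]$ with $-\infty\le a_j<b_j\le\infty$. This covers complementarity systems, two-sided bounds, and Karush–Kuhn–Tucker systems.

For a strongly regular DGE with a Lipschitz solution, the Euler scheme has order one; see [2] and [1, Theorem 3.3]. The modified Euler scheme has order two if the derivative of the solution is Lipschitz [1, Theorem 3.2], which typically fails when a constraint becomes active. It is noted in [1] that a derivative of bounded variation would suffice, as in [3]. Similarly, the trapezoidal rule has order two along trajectories with finitely many kinks [4], and linear complementarity systems with a P-matrix switch finitely often on bounded intervals [5]. These second-order estimates depend on the variation of $\dot u$ or on the number of switches. We ask what can be guaranteed from the Lipschitz and regularity constants alone, whatever the number of constraints.

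It turns out that the regularity constant $\kappa$ governs the order of convergence itself, through the function

$$
s(\kappa):=1+\frac1\pi\arcsin\frac1\kappa .
$$

In the second section, under the normalization $\|\nabla_uf\|\le1$, we show that uniform strong regularity bounds a fractional derivative of the solution, of any order in $(1,s(\kappa+1))$, independently of the dimension. No monotonicity is needed.

In the third section, we deduce error estimates for the scheme of [1] and for a randomized variant.

In the fourth section, we construct systems with three states and $O(N)$ constraints on which no method that only solves the generalized equation at $N$ states beats the order $s(\kappa)$. For randomized methods the barrier is $s(\kappa)+1/2$. The upper and lower exponents differ by $O(\kappa^{-2})$ in general, and they coincide in the strongly monotone case.

**Basic notation.** Norms of vectors are Euclidean, except for the $\ell^1$-norm $\|\cdot\|_1$, and matrices carry the operator norm. The closed ball with centre $x$ and radius $r$ is $\mathbb B_r(x)$. The operations $|v|$ and $v^\pm:=\max\{\pm v,0\}$ act coordinate-wise. Positive constants $c$ and $C$ may change from line to line. They never depend on $m$, $n$ or $N$.

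## 2. Uniform regularity of solution trajectories

**Definition 2.1:** A set-valued mapping $G$ is *strongly regular on $U$ for $V$ with the constant $\kappa$* if $y\mapsto G^{-1}(y)\cap U$ is single-valued and Lipschitz continuous on $V$ with the constant $\kappa$.

**Standing assumptions (SA).** Constants $\kappa>1$ and $\ell,r_1,r_2,T>0$ are given, and:

(i) $(\bar x,\bar u)$ solves (1), and both functions are Lipschitz with the constant $\ell$;

(ii) $f$, $g$, $\nabla f$ and $\nabla g$ are Lipschitz with the constant $\ell$ on an open convex set containing all the sets $\mathbb B_{r_1}(\bar x(t))\times\mathbb B_{r_1}(\bar u(t))$;

(iii) with $\bar w(t):=f(\bar x(t),\bar u(t))$ and $D(t):=\nabla_uf(\bar x(t),\bar u(t))$, for each $t\in[0,T]$ we have $\|D(t)\|\le1$, and
$$\mathcal G_t(v):=\bar w(t)+D(t)(v-\bar u(t))+F(v)$$
is strongly regular on $\mathbb B_{r_1}(\bar u(t))$ for $\mathbb B_{r_2}(0)$ with the constant $\kappa$.

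Multiplying $f$ by a positive number does not change (1), so $\|D(t)\|\le1$ is a normalization. It makes $\kappa$ a condition number. The rest of (iii) is the uniform strong regularity studied in [1]. We sometimes add the assumption

$$
\langle D(t)z,z\rangle\ge\kappa^{-1}\|z\|^2\quad\text{for all } z\in\mathbb R^m,\ t\in[0,T].\tag{M}
$$

Strong regularity does not reduce to (M). For example, if $Z$ is the cyclic shift in $\mathbb R^3$, then $(I+3Z)/4$ is a P-matrix with eigenvalues of negative real part. It gives strongly regular problems, but no positive diagonal scaling makes it positive definite.

Call $s$ *admissible* if $1<s<s(\kappa+1)$, or if (M) holds and $1<s<s(\kappa)$. In this section and the next, constants depend only on $\kappa,\ell,r_1,r_2,T$ and $s$.

Fix $s\in(1,3/2)$ and put $\sigma:=s-1$ and $\tau:=\tan(\pi\sigma/2)\in(0,1)$. Let $\mathcal V$ be the space of Lipschitz functions on $\mathbb R$ whose derivative has compact support and bounded variation. We use the mixing lemma [6, Lemma 4.8]: *a continuous selection of finitely many differences of convex functions on an open interval is a difference of convex functions.* In particular, $\varphi\in\mathcal V$ implies $\varphi^\pm\in\mathcal V$.

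For $\varphi\in\mathcal V$, define real functions $\mathcal A\varphi$ and $\mathcal B\varphi$ by their Fourier transforms

$$
\widehat{\mathcal A\varphi}(\xi):=|\xi|^\sigma\widehat{\varphi'}(\xi),\qquad \widehat{\mathcal B\varphi}(\xi):=\mathrm i\operatorname{sgn}(\xi)|\xi|^\sigma\widehat{\varphi'}(\xi),
$$

and let $[\varphi]:=\|\mathcal A\varphi\|_{L^2}$. The same notation is used for vector functions. Recall that

$$
\mathcal A\varphi=c_\sigma\int_{\mathbb R}\frac{\varphi'-\varphi'(\cdot+r)}{|r|^{1+\sigma}}\,dr,\qquad
[\varphi]^2=c_\sigma'\iint\frac{|\varphi'(t)-\varphi'(t')|^2}{|t-t'|^{1+2\sigma}}\,dt\,dt'.\tag{2}
$$

Both integrals converge, the first one in $L^2$, because $\|\varphi'-\varphi'(\cdot+r)\|_{L^2}=O(\min\{1,|r|^{1/2}\})$. By Plancherel's theorem,

$$
\int\mathcal A\varphi\,\mathcal A\psi=\int\mathcal B\varphi\,\mathcal B\psi\qquad\text{for all }\varphi,\psi\in\mathcal V.\tag{3}
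$$

We begin with the usual maximum principle for one-sided fractional derivatives.

**Lemma 2.2:** *Let $\varphi\in\mathcal V$. Then $|\mathcal A\varphi|\le\tau\,\mathcal B\varphi$ at almost every point where $\varphi$ attains its global minimum.*

**Proof:** Consider
$$
T_\pm\varphi(t):=\frac1{\Gamma(-s)}\int_0^\infty\frac{\varphi(t\mp r)-\varphi(t)\pm r\varphi'(t)}{r^{1+s}}\,dr.
$$
The $L^2$-norm of the numerator is $O(\min\{r,r^{3/2}\})$, so the integral converges in $L^2$ and almost everywhere. Since $\int_0^\infty(e^{-zr}-1+zr)r^{-1-s}dr=\Gamma(-s)z^s$ for $\operatorname{Re}z\ge0$, the Fourier transform of $T_\pm\varphi$ is $(\pm\mathrm i\xi)^s(\mathrm i\xi)^{-1}\widehat{\varphi'}$. Hence
$$
T_\pm\varphi=\sin(\pi\sigma/2)\,\mathcal B\varphi\pm\cos(\pi\sigma/2)\,\mathcal A\varphi .
$$
At a minimum where $\varphi'$ exists, the numerator is non-negative. As $\Gamma(-s)>0$, both $T_+\varphi$ and $T_-\varphi$ are non-negative there. ∎

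**Theorem 2.3:** *Let $u,w\in\mathcal V$ and $-\infty\le a<b\le\infty$. Suppose that $a\le u\le b$, that $u=a$ wherever $w>0$, and that $u=b$ wherever $w<0$. Then*

$$
\int\mathcal Au\,\mathcal Aw\le\sin(\pi\sigma)\,[u]\,[w],\tag{4}
$$

$$
\|\mathcal Au\|_{L^2(\{u=a\}\cup\{u=b\})}\le\tau[u],\qquad
\|\mathcal Aw\|_{L^2(\{w=0\})}\le\tau\,\frac{1+\tau}{1-\tau}\,[w].\tag{5}
$$

**Proof:** Put $p:=w^+$, $q:=w^-$ and $\gamma:=(1-\tau^2)/(1+\tau^2)$. Write $\varphi_1:=\mathcal A\varphi$ and $\varphi_2:=\mathcal B\varphi$ for each function $\varphi$. Define
$$
R_0:=u_1^2+u_2^2+w_1^2+w_2^2-2\tau^{-1}u_1w_1-2\tau u_2w_2,\qquad R:=R_0+4\gamma(p_2q_2-p_1q_1).
$$
Note that
$$
R_0=(w_1-\tau^{-1}u_1)^2+(w_2-\tau u_2)^2+(1-\tau^2)(u_2^2-\tau^{-2}u_1^2),\tag{6}
$$
and that the same identity holds with $u$ and $w$ interchanged. We show that $R\ge0$ almost everywhere.

On $\{w=0\}$, Lemma 2.2 gives $|p_1|\le\tau p_2$ and $|q_1|\le\tau q_2$. By the interchanged identity (6) and $w=p-q$,
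$$
R_0\ge(1-\tau^2)(w_2^2-\tau^{-2}w_1^2)\ge-2(1-\tau^2)(p_2q_2-\tau^{-2}p_1q_1).
$$
Therefore $R\ge2\gamma(1-\tau^2)(p_2q_2+\tau^{-2}p_1q_1)\ge0$.

On $\{w>0\}$, we have $|u_1|\le\tau u_2$ and $|q_1|\le\tau q_2$. Substitute $p=w+q$, drop the last term in (6), and complete the squares. Since $1-\gamma=(1+\gamma)\tau^2$, we obtain
$$
\begin{aligned}
R\ge{}&(w_1-\tau^{-1}u_1-2\gamma q_1)^2+(w_2-\tau u_2+2\gamma q_2)^2\\
&+4\gamma(\tau u_2q_2-\tau^{-1}u_1q_1)+4\gamma(1+\gamma)(\tau^2q_2^2-q_1^2).
\end{aligned}
$$
Each of the four terms is non-negative. The set $\{w<0\}$ is treated by replacing $(u,w,p,q)$ with $(-u,-w,q,p)$, which leaves $R$ unchanged.

Integrating and using (3), we get
$$
0\le\int R=2[u]^2+2[w]^2-2(\tau+\tau^{-1})\int\mathcal Au\,\mathcal Aw .
$$
As $\tau+\tau^{-1}=2/\sin(\pi\sigma)$ and $w$ can be multiplied by any positive number, (4) follows.

The first inequality in (5) follows from (3) and Lemma 2.2 applied to $\pm u$. For the second, apply (4) to the pair $(p,q)$ and the interval $[0,\infty)$. This gives
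$$
[p+q]^2\le\frac{1+\sin\pi\sigma}{1-\sin\pi\sigma}\,[p-q]^2,\qquad\text{that is,}\qquad [\,|w|\,]\le\frac{1+\tau}{1-\tau}\,[w].\tag{7}
$$
On $\{w=0\}$ we have $|w_1|\le\tau(p_2+q_2)=\tau\mathcal B|w|$. Now (3) and (7) finish the proof. ∎

The boundedness of $w\mapsto|w|$ in $H^s$ for $s<3/2$ is due to Bourdaud and Meyer [7] and Oswald [8]. For $1<s<3/2$, this map strictly increases the seminorm of a sign-changing function [9]; see also [10]. Here the values of the constants matter. Integrating a pointwise inequality for conjugate functions is in the spirit of Pichorides [11].

Extend $\bar x$, $\bar u$, $\bar w$ and $D$ continuously by constants outside $[0,T]$. Let $P(t)$ be the projection onto the coordinates $j$ with $a_j<\bar u_j(t)<b_j$. Then $P(t)\bar w(t)=0$.

**Lemma 2.4:** *Under (SA),*
$$
\|z\|\le\kappa\|P(t)D(t)z\|\quad\text{whenever } P(t)z=z,\tag{8}
$$
*and the coordinates of $\bar u$ and $\bar w$ belong to $\mathcal V$.*

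**Proof:** Fix $t$ and omit it from the notation. Pick $y$ in the relative interior of the cone $F(\bar u)$ with $\|y\|<r_2$. Since $-\bar w\in F(\bar u)$, the point $y-\bar w$ lies in that relative interior too. In particular, $y\in\mathcal G_t(\bar u)$. If $Pz=z$ and $\varepsilon>0$ is small, then
$$
y-\bar w-\varepsilon(I-P)Dz\in F(\bar u)=F(\bar u+\varepsilon z).
$$
This means that $y+\varepsilon PDz\in\mathcal G_t(\bar u+\varepsilon z)$, and strong regularity gives (8).

Next fix $t_0$. Consider a face of the box whose relative interior contains $\bar u(t_k)$ for some sequence $t_k\to t_0$, and let $P:=P(t_k)$. By continuity, $\bar u(t_0)$ lies in this face, $P\bar w(t_0)=0$, and, by (8), $PD(t_0)$ is invertible on the range of $P$. By the implicit function theorem, near $(\bar x(t_0),\bar u(t_0))$ the equation $Pf(x,u)=0$ has a unique solution $u=u_*(x)$ in the affine hull of the face, and $\nabla u_*$ is Lipschitz.

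Since $\bar x'$ has bounded variation, the coordinates of $u_*(\bar x(\cdot))$ are differences of convex functions near $t_0$. There $\bar u$ is a continuous selection of finitely many such functions. The mixing lemma and compactness show that $\bar u'$ has bounded variation. So does
$$
\bar w'=D\bar u'+\zeta,\qquad\text{where }\ \zeta:=\nabla_xf(\bar x,\bar u)\,\bar x'.\tag{9}
$$
∎

The variation of $\bar u'$ is not bounded uniformly in $m$. We use it only to apply Theorem 2.3 and to know that $[\bar u]$ is finite.

**Theorem 2.5:** *Under (SA), $[\bar u]\le C$ for each admissible $s$.*

**Proof:** Put $X:=[\bar u]<\infty$. By (2) and (9),
$$
\mathcal A\bar w(t)-D(t)\mathcal A\bar u(t)=c_\sigma\int_{\mathbb R}\frac{(D(t)-D(t+r))\bar u'(t+r)+\zeta(t)-\zeta(t+r)}{|r|^{1+\sigma}}\,dr .
$$
The function $D$ is bounded and Lipschitz. The functions $\bar u'$ and $\zeta$ are bounded and vanish outside $[0,T]$, and $\zeta$ is Lipschitz on $[0,T]$. So the numerator has $L^2$-norm at most $C\min\{1,|r|^{1/2}\}$, and
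$$
\|\mathcal A\bar w-D\mathcal A\bar u\|_{L^2}\le C,\qquad[\bar w]\le X+C.\tag{10}
$$

By (8) and $\|D\|\le1$, each $z\in\mathbb R^m$ satisfies
$$
\|z\|\le\kappa\|PDPz\|+\|(I-P)z\|\le\kappa\|PDz\|+(\kappa+1)\|(I-P)z\|.
$$
Take $z:=\mathcal A\bar u(t)$ and pass to $L^2$-norms. Using (10), and (5) in each coordinate, we get
$$
X\le\kappa\|P\mathcal A\bar w\|_{L^2}+(\kappa+1)\|(I-P)\mathcal A\bar u\|_{L^2}+C\le\Big(\tau+\frac{2\kappa\tau}{1-\tau}\Big)X+C .
$$
The coefficient of $X$ is less than one exactly when $2\kappa\tau<(1-\tau)^2$. This is equivalent to $\sin\pi\sigma=2\tau/(1+\tau^2)<1/(\kappa+1)$, that is, to $s<s(\kappa+1)$.

If (M) holds, then (10), (4) and the Cauchy–Schwarz inequality give
$$
\kappa^{-1}X^2\le\int\langle\mathcal A\bar w,\mathcal A\bar u\rangle+CX\le\sin(\pi\sigma)X^2+CX .
$$
This bounds $X$ when $s<s(\kappa)$. ∎

## 3. Path-following under uniform strong regularity

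Let $h:=T/N$ and $t_i:=ih$. Given nodes $\nu_i\in[0,1]$ and residuals $e_i,\hat e_i\in\mathbb R^m$, consider the iteration

$$
\begin{cases}
\tilde x_{i+1}=x_i+hg(x_i,u_i),\qquad \hat x_i=x_i+\nu_ihg(x_i,u_i),\\
e_i\in f(\tilde x_{i+1},u_i)+\nabla_uf(\tilde x_{i+1},u_i)(u_{i+1}-u_i)+F(u_{i+1}),\\
\hat e_i\in f(\hat x_i,u_i)+\nabla_uf(\hat x_i,u_i)(\hat u_i-u_i)+F(\hat u_i),\\
x_{i+1}=x_i+hg(\hat x_i,\hat u_i)+h(\nu_i-\tfrac12)\big(g(x_i,u_i)-g(\tilde x_{i+1},u_{i+1})\big).
\end{cases}\tag{11}
$$

For $\nu_i=1$ and $\hat e_i=e_i$, the two inclusions coincide and (11) is the modified Euler scheme [1, (12)]. For random $\nu_i$, the last line is a Monte Carlo step with the linear interpolant as a control variate. This device is known for ordinary differential equations [12].

Let $\psi$ be the difference between $\bar x'=g(\bar x,\bar u)$ and its piecewise linear interpolant on the grid.

**Lemma 3.1:** *Under (SA), $\|\psi\|_{L^2(0,T)}\le Ch^s$ for each admissible $s$.*

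**Proof:** On $I_i:=[t_i,t_{i+1}]$ we have $\psi(t_i)=0$ and $\psi'(t)=h^{-1}\int_{I_i}(\bar x''(t)-\bar x''(t'))\,dt'$. Hence
$$
\int_{I_i}\|\psi\|^2\le h^2\int_{I_i}\|\psi'\|^2\le h\iint_{I_i\times I_i}\|\bar x''(t)-\bar x''(t')\|^2\,dt\,dt' .
$$
By the chain rule, the last integrand is at most $C(h^2+\|\bar u'(t)-\bar u'(t')\|^2)$. Summing over $i$ and using (2) and Theorem 2.5, we obtain $\|\psi\|_{L^2}^2\le C(h^4+h^{2+2\sigma})$. ∎

**Theorem 3.2:** *Assume (SA) and let $s$ be admissible. There are $N_0$, $\delta_0>0$ and $C$, independent of $m$ and $n$, with the following property. Let $N\ge N_0$, and let $\|x_0-x_I\|$, $\|u_0-\bar u(0)\|$ and all $\|e_i\|$, $\|\hat e_i\|$ be at most $\delta\le\delta_0$. Then (11) generates unique iterates with $u_{i+1}\in\mathbb B_{r_1}(\bar u(t_{i+1}))$ and $\hat u_i\in\mathbb B_{r_1}(\bar u(t_i+\nu_ih))$. The grid error*
$$
\mathrm{err}:=\max_{0\le i\le N}\big(\|x_i-\bar x(t_i)\|+\|u_i-\bar u(t_i)\|\big)
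$$
*satisfies:*

(i) *$\mathrm{err}\le C(h^s+\delta)$ if all $\nu_i=1$;*

(ii) *$(\mathbb E\,\mathrm{err}^2)^{1/2}\le C(h^{s+1/2}+\delta)$ if the $\nu_i$ are independent and uniformly distributed on $[0,1]$.*

**Proof:** We first recall a claim from the proof of [1, Theorem 3.2]. *If $\|x-\bar x(t)\|$, $\|u-\bar u(t)\|$ and $\|e\|$ are below a small constant, then exactly one $z\in\mathbb B_{r_1}(\bar u(t))$ satisfies $e\in f(x,u)+\nabla_uf(x,u)(z-u)+F(z)$, and*
$$
\|z-\bar u(t)\|\le C\big(\|x-\bar x(t)\|+\|u-\bar u(t)\|^2+\|e\|\big).\tag{12}
$$
To see that the constants do not depend on the dimension, put
$$
\varphi(z):=f(x,u)+\nabla_uf(x,u)(z-u)-\bar w(t)-D(t)(z-\bar u(t)).
$$
Then $\|\varphi(\bar u(t))\|\le\ell\|x-\bar x(t)\|+\ell\|u-\bar u(t)\|^2$, and $\varphi$ is Lipschitz with the constant $\ell(\|x-\bar x(t)\|+\|u-\bar u(t)\|)$. When these quantities and $\|e\|$ are small in terms of $\kappa,r_1,r_2$, the mapping $z\mapsto\mathcal G_t^{-1}(e-\varphi(z))\cap\mathbb B_{r_1}(\bar u(t))$ is a contraction of $\mathbb B_{r_1}(\bar u(t))$ with factor $1/2$. The claim follows.

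Applied to the exact solution, the quadrature in the last line of (11) has the defect
$$
d_i:=h\psi(t_i+\nu_ih)-\int_{t_i}^{t_{i+1}}\psi .
$$
Put $\Delta:=\max_j\|\sum_{i<j}d_i\|$. Since $\bar x'$ is Lipschitz on $[0,T]$, we have $\Delta\le Ch$ for any nodes. Let
$$
\xi_i:=\max_{j\le i}\|x_j-\bar x(t_j)\|,\qquad\eta_i:=\|u_i-\bar u(t_i)\|,\qquad\varepsilon:=\delta+h^2 .
$$

Suppose that $h$, $\delta$ and the errors up to step $i$ are below a sufficiently small constant. The errors of $\tilde x_{i+1}$ and $\hat x_i$, at the times $t_{i+1}$ and $t_i+\nu_ih$, are at most $\xi_i+Ch(\xi_i+\eta_i+h)$. By (12), the points $u_{i+1}$ and $\hat u_i$ exist, and their errors are at most
$$
C_0(\xi_i+\varepsilon)+C_0(h+\eta_i)\eta_i\le C_0(\xi_i+\varepsilon)+\eta_i/2
$$
for a constant $C_0\ge1$. As $\eta_0\le\varepsilon$, induction bounds these two errors and $\eta_i$ by $2C_0(\xi_i+\varepsilon)$. Summing the last line of (11), we get
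$$
\xi_{i+1}\le\delta+\Delta+Ch\sum_{j\le i}(\xi_j+\varepsilon).
$$
The discrete Grönwall lemma gives $\xi_{i+1}+\eta_{i+1}\le C(\Delta+\varepsilon)$. For large $N_0$ and small $\delta_0$, the smallness assumption therefore persists, and
$$
\mathrm{err}\le C(\Delta+\delta+h^2).
$$

In case (i), $\psi(t_i+\nu_ih)=0$, so $\Delta\le\|\psi\|_{L^1}\le Ch^s$ by Lemma 3.1. In case (ii), the $d_i$ are independent with mean zero. Doob's inequality gives
$$
\mathbb E\Delta^2\le4\sum_i\mathbb E\|d_i\|^2\le4h\|\psi\|_{L^2}^2\le Ch^{2s+1}.
$$
Since $s+1/2<2$, both assertions follow. ∎

For box constraints, this improves the order one of [1, Theorem 3.3] and [2] without any further assumption on the solution.

## 4. Lower bounds for path-following

In this section $s:=s(\kappa)$, and constants depend only on $\kappa$. Put
$$
p:=s-\tfrac12\in(\tfrac12,1),\qquad\theta:=\cot\frac{\pi p}2\in(0,1).
$$
Then $(1-\theta^2)/(1+\theta^2)=1/\kappa$.

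**Definition 4.1:** Consider problems (1) with affine $f$ such that $0\in f(x,u)+F(u)$ has a unique solution $u(x)$ for each $x$. A *sampling method with $N$ calls* knows $g$, $F$, $x_I$ and the constants in (SA). It chooses at most $N$ states $x$ adaptively, receives the whole vector $u(x)$ for each of them, and returns an approximation of $\bar x(T)$. It is *randomized* if its choices and output also depend measurably on a random variable.

For affine $f$ and zero residuals, (11) is a sampling method with at most $2N+1$ calls. Explicit Runge–Kutta and multistep methods for $\dot x=g(x,u(x))$ are sampling methods too, even with adaptive steps. Methods that inspect the coefficients of $f$ to locate every switch, such as the generalized trapezoidal rule of [4], are not.

**Theorem 4.2:** *For each $\kappa>1$ and $N\ge1$ there is a finite family of linear complementarity systems (1), with $n=3$, $m\le CN$, $T=2\pi$ and common $g$, $F$, $x_I$, such that:*

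(i) *each member satisfies (SA) and (M) with $\ell=3\kappa$, $r_1=1$ and $r_2=1/\kappa$;*

(ii) *each deterministic sampling method with $N$ calls has error at least $cN^{-s(\kappa)}$ on some member;*

(iii) *each randomized sampling method with $N$ calls has root-mean-square error at least $cN^{-s(\kappa)-1/2}$ on some member.*

We need two lemmas. The first adapts the classical equivalence between complementarity problems and absolute value equations; see [13].

**Lemma 4.3:** *Let $W\in\mathbb R^{k\times k}$ with $\|W\|\le\theta$. There are an orthogonal matrix $D\in\mathbb R^{2k\times2k}$ satisfying (M) and a matrix $Q\in\mathbb R^{2k\times k}$ with $\|Q\|\le\sqrt2$ such that, for each $\beta\in\mathbb R^k$, the unique solution of*
$$
0\le u\perp Du+Q\beta\ge0
$$
*is $u=(v^+,v^-)$, where $v$ is the unique solution of $v=W|v|+\beta$.*

**Proof:** Define a linear map $E$ on $\mathbb R^{2k}$ by $E(y,y):=(Wy,-Wy)$ and $E(y,-y):=-(W^\top y,W^\top y)$. It is skew-symmetric and $\|E\|\le\theta$, so $\|(I+E)^{-1}\|\le1$. Put
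$$
D:=(I+E)^{-1}(I-E),\qquad Q\beta:=-(I+E)^{-1}(\beta,-\beta).
$$
If $z=(I+E)y$, then $Dz=(I-E)y$. Hence $\|Dz\|^2=\|z\|^2=\|y\|^2+\|Ey\|^2$ and $\langle Dz,z\rangle=\|y\|^2-\|Ey\|^2$. This gives orthogonality and (M), and (M) gives uniqueness of $u$.

The vector $v$ exists and is unique by the contraction principle. The vector $z:=(v,-v)$ satisfies $z=E|z|+(\beta,-\beta)$, which is equivalent to $z^-=Dz^++Q\beta$. Thus $u=z^+$. ∎

The second lemma provides the profile of a travelling wave. It is built from $((1+z)/(1-z))^p$, the classical extremal function for the Hilbert transform [11].

**Lemma 4.4:** *There is a function $\Phi(y)=\sum_{k\ge-1}\lambda_ke^{\mathrm iky}$ with real coefficients such that $\operatorname{Re}\Phi=\theta|\operatorname{Im}\Phi|$, $\lambda_{-1}=-1$, $\lambda_0>0$, and $k^{s+1/2}|\lambda_k|$ has a finite positive limit.*

**Proof:** Let $\Psi(z):=(1+z)^p(1-z)^{2-p}$ on the closed unit disc, with principal branches, and let $\Phi(y):=-e^{-\mathrm iy}\Psi(e^{\mathrm iy})$. Then $\lambda_{-1}=-1$ and $\lambda_0=2-2p$. For $0<|y|<\pi$,
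$$
\Phi(y)=(2-2\cos y)\,|\cot(y/2)|^p\,e^{\mathrm i(\pi p/2)\operatorname{sgn}y},
$$
so $\operatorname{Re}\Phi=\theta|\operatorname{Im}\Phi|$.

On the unit circle, $\Psi(z)-2^{2-p}(1+z)^p$ has an absolutely continuous derivative. Its Taylor coefficients are therefore $O(k^{-2})$. It remains to note that $|\binom pk|\sim k^{-1-p}/|\Gamma(-p)|$ and $1+p=s+1/2<2$. ∎

**Proof of Theorem 4.2:** An oscillator will drive a discretized wave. From the wave we extract disjoint pulses of height comparable to $N^{-s}$, each of which can be switched on or off without violating the bound $\|W\|\le\theta$.

*Step 1: the wave.* Choose a power of two $J$ with $2N\le J\le CN$, large enough that $|\lambda_k|\ge ck^{-s-1/2}$ for $k\ge J$. Put $K:=8J$. Let $L\ge2K$ be an integer to be fixed later, and let $M:=2L+1$.

The vectors $\chi_k:=M^{-1/2}(e^{2\pi\mathrm ikl/M})_{l=1}^M$ are $M$-periodic in $k$, and those with $|k|\le L$ form an orthonormal basis of $\mathbb C^M$. Define $H\chi_k:=-\mathrm i\operatorname{sgn}(k)\chi_k$ for $|k|\le L$. Let $\Pi$ be the orthogonal projection onto the span of the $\chi_k$ with $K<|k|\le2K$. Both matrices are real. Put
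$$
\omega(t):=\sum_{k\ge-1}\lambda_ke^{-\mathrm ikt}\chi_k,
$$
and let $\omega_L(t)$ be the sum of the terms with $k\le L$.

The coordinates of $\omega(t)$ are $M^{-1/2}\Phi(2\pi l/M-t)$, so $\operatorname{Re}\omega=\theta|\operatorname{Im}\omega|$. In each residue class modulo $M$, the sum of the $|\lambda_k|$ with $k>L$ is at most $CL^{-s-1/2}$. Together with Lemma 4.4, this gives
$$
\|\omega(t)-\omega_L(t)\|\le CL^{-s},\qquad\|\Pi\operatorname{Re}\omega_L(t)\|\le CK^{-s}.\tag{13}
$$
In $\operatorname{Im}\omega_L-H\operatorname{Re}\omega_L$, only the term $k=-1$ survives. Thus
$$
\operatorname{Im}\omega_L(t)-H\operatorname{Re}\omega_L(t)=\beta(\cos t,\sin t),\tag{14}
$$
where $\beta(x_1,x_2):=2x_1\operatorname{Im}\chi_1-2x_2\operatorname{Re}\chi_1$ is a linear map of norm $\sqrt2$.

*Step 2: localization in time.* Let $\alpha_j:=2\pi j/J$ for $j=1,\dots,J$, and define $G:\mathbb R^M\to\mathbb R^J$ by
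$$
(Gy)_j:=2K^{-s-1}\sum_{k=K+1}^{2K}\lambda_k^{-1}\big\langle\operatorname{Re}(e^{-\mathrm ik\alpha_j}\chi_k),y\big\rangle-\frac{K^{-s}}{2\lambda_0}\langle\chi_0,y\rangle .
$$
Here $K^{-s-1}|\lambda_k|^{-1}\le CK^{-1/2}$. The $\alpha_j$ are among the $K$ points $2\pi l/K$, and the frequencies $k$ are distinct modulo $K$. The discrete Parseval identity and $JK^{-2s}\le1$ therefore give
$$
\|Gy\|^2\le C_1^2\big(\|\Pi y\|^2+\langle\chi_0,y\rangle^2\big),\tag{15}
$$
where $C_1$ depends only on $\kappa$. By orthogonality,
$$
(G\operatorname{Re}\omega_L(t))_j=K^{-s}\big(\phi(t-\alpha_j)-\tfrac12\big),\qquad\phi(t):=\frac1K\sum_{k=K+1}^{2K}\cos kt.\tag{16}
$$
We have $\phi(t)\ge7/8$ for $|t|\le1/(4K)$. Summing the geometric series gives $|\phi(t)|\le\pi/(K|t|)\le1/8$ for $\pi/J\le|t|\le\pi$.

*Step 3: switchable pulses.* Let $S$ be an orthogonal $J\times J$ matrix with all entries $\pm J^{-1/2}$, which exists because $J$ is a power of two. Let $\eta\in(0,1)$ and $\mu:=\theta\sqrt{\eta/2}/C_1$. For $\epsilon\in\{0,1\}^J$, define $W_\epsilon$ on $\mathbb R^M\times\mathbb R^J\times\mathbb R^J$ by
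$$
W_\epsilon(y^1,y^2,y^3):=\Big(\theta H(I-\eta\Pi)y^1,\ \ \mu Gy^1,\ \ \tfrac\theta2S\operatorname{diag}(\epsilon)(\mu Gy^1+y^2)\Big).
$$
Since $H\chi_0=0$, inequality (15) yields
$$
\|W_\epsilon y\|^2\le\theta^2\|y^1\|^2-\theta^2\eta\big(\|\Pi y^1\|^2+\langle\chi_0,y^1\rangle^2\big)+2\mu^2\|Gy^1\|^2+\theta^2\|y^2\|^2\le\theta^2\|y\|^2 .
$$

Let $v=(v^1,v^2,v^3)$ solve $v=W_\epsilon|v|+(\beta(x_1,x_2),0,0)$. It is positively homogeneous in $(x_1,x_2)$. The components $v^1$ and $v^2=\mu G|v^1|$ do not depend on $\epsilon$, and
$$
v^3=\theta S\operatorname{diag}(\epsilon)(v^2)^+.\tag{17}
$$

Take $(x_1,x_2)=(\cos t,\sin t)$. By (13), (14) and $\operatorname{Re}\omega=\theta|\operatorname{Im}\omega|$, the vector $\operatorname{Im}\omega(t)$ satisfies the equation for $v^1$ up to a residual of norm at most $C(L^{-s}+\eta K^{-s})$. That equation is a contraction with factor $\theta$, so
$$
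\big\|\theta|v^1|-\operatorname{Re}\omega_L(t)\big\|\le C(L^{-s}+\eta K^{-s}).
$$
Fix $\eta$ and the integer $L/K$, depending only on $\kappa$, so that the right-hand side is at most $K^{-s}/(8C_1)$. With distances taken modulo $2\pi$, (15) and (16) give
$$
\theta v^2_j\ge\frac{\mu K^{-s}}4\ \text{ if } |t-\alpha_j|\le\frac1{4K},\qquad v_j^2<0\ \text{ if } |t-\alpha_j|\ge\frac\pi J.\tag{18}
$$
By homogeneity, at every state at most one coordinate of $v^2$ is positive. By (17), $v$ then depends on at most one bit of $\epsilon$, whose index is determined by the state. Moreover,
$$
\|v^3\|_1=\theta\sqrt J\sum_j\epsilon_j(v_j^2)^+.\tag{19}
$$

*Step 4: the systems.* Let $D_\epsilon$ and $Q_\epsilon$ correspond to $W_\epsilon$ by Lemma 4.3. Take the box $\mathbb R^m_+$ with $m:=2(M+2J)\le CN$, and put $x_I:=(1,0,0)$,
$$
f_\epsilon(x,u):=D_\epsilon u+Q_\epsilon(\beta(x_1,x_2),0,0),\qquad g(x,u):=(-x_2,\ x_1,\ \langle b,u\rangle).
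$$
Here $b$ is the unit vector equal to $(2J)^{-1/2}$ in the $2J$ coordinates that hold $(v^3)^+$ and $(v^3)^-$, and zero elsewhere. Thus $\langle b,u(x)\rangle=(2J)^{-1/2}\|v^3\|_1$.

By (M), each $\mathcal G_t^{-1}$ is single-valued and Lipschitz on $\mathbb R^m$ with the constant $\kappa$. Since $\|\nabla_xf_\epsilon\|\le2$, the map $u(\cdot)$ is Lipschitz in $(x_1,x_2)$ with the constant $2\kappa$, and $u(0)=0$. As $(\bar x_1,\bar x_2)=(\cos t,\sin t)$, assertion (i) follows. By (18) and (19),
$$
\bar x_3(2\pi)=\sum_{j=1}^J\epsilon_jA_j,\qquad A_j\ge A:=cN^{-s-1},
$$
where the numbers $A_j$ do not depend on $\epsilon$.

*Step 5: counting.* We finish with Bakhvalov's argument [14]. Each call is answered by revealing at most one bit of $\epsilon$. A deterministic method therefore partitions $\{0,1\}^J$ into subcubes on which its output is constant, each having at least $J-N\ge N$ free bits. On such a subcube, two values of $\bar x_3(2\pi)$ differ by at least $NA$. This proves (ii).

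For uniformly distributed $\epsilon$, the variance of $\bar x_3(2\pi)$ on each subcube is at least $NA^2/4$. So the squared error of any deterministic method, averaged over $\epsilon$, is at least $NA^2/4$. By Fubini's theorem the same holds for the expected squared error of a randomized method. Some $\epsilon$ attains at least the average, which proves (iii). ∎

Define the *uniform order* of a method using $O(N)$ steps or calls as the supremum of the exponents $r$ for which its error is at most $CN^{-r}$ for $N\ge N_0$ on all problems satisfying (SA). Here $C$ and $N_0$ may depend only on $r$ and the constants in (SA). For randomized methods we use the root-mean-square error. Theorems 3.2 and 4.2 give the following statement.

**Corollary 4.5:** *With exact initial values and zero residuals, the uniform order of the modified Euler scheme lies in $[s(\kappa+1),s(\kappa)]$. It therefore equals*
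$$
1+\frac1{\pi\kappa}+O(\kappa^{-2}).
$$
*On the subclass defined by (M), it equals $s(\kappa)$. No deterministic method that acts on affine problems as a sampling method has uniform order above $s(\kappa)$. The same assertions, with $1/2$ added to every order, hold for the randomized scheme (11) and for randomized sampling methods.*

For example, under (M) with $\kappa=2$, the best uniform orders are $7/6$ and $5/3$. A gain of $1/2$ from randomization is known for ordinary differential equations with right-hand sides of prescribed smoothness [12,15]. In Theorem 4.2 the functions $f$ and $g$ are linear, and the fractional exponent comes from the constraints alone.

**Remark 4.6:** The constant in (4) is optimal for every $\sigma\in(0,1/2)$, already for the interval $[0,\infty)$. Suppose it could be replaced by some $\rho<\sin\pi\sigma$, and choose $\kappa$ with $\rho<1/\kappa<\sin\pi\sigma$. The proofs of Theorems 2.5 and 3.2 would then give the order $1+\sigma>s(\kappa)$ on the systems of Theorem 4.2, which is impossible.

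The dimension in Theorem 4.2 is proportional to $N$. For the scheme of [1], the order drops to $1+O(1/\kappa)$ already in dimension $O(\log N)$. This can be seen by iterating the tent map, as is done for deep networks in [16].

**Example 4.7:** Let $N=2^d$, $T=1$ and $x_I=(0,0)$. Apply Lemma 4.3 to the equations
$$
v_0=2x_1-1,\qquad v_{j+1}=\theta|v_j|-(\theta/2)^{j+1},\quad j=0,\dots,d-1,
$$
and let $\dot x_1=1$ and $\dot x_2=v_d^++v_d^-$. This is an affine complementarity system with $m=2d+2$. It satisfies (SA) and (M) with constants independent of $d$.

The functions $z_j:=(2/\theta)^jv_j$ satisfy $z_{j+1}=2|z_j|-1$. Hence $z_d$ alternates between $1$ and $-1$ at the grid points and is affine between them. With exact data, the modified Euler scheme returns $(\theta/2)^d$ for $\bar x_2(1)$, while the true value is half of this. The error is
$$
\tfrac12N^{-1-\log_2(1/\theta)}=\tfrac12(2\theta)^dh^2 .
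$$
If $\kappa>5/3$, then $2\theta>1$. So the constant in any $O(h^2)$ estimate valid for all step sizes must grow exponentially with the number of constraints.

Two questions remain open. Without (M), we have not located the uniform order within the interval $[s(\kappa+1),s(\kappa)]$. With (M), we have not shown that the supremum $s(\kappa)$ is attained for box constraints.
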